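# Local minima of linear DAG-DNNs and the limits of network pruning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a chain of fully connected linear layers, every local minimum of the squared loss is global. We determine how far this property depends on the architecture. We prove that it holds on every directed acyclic graph (DAG), for all widths and all data, provided that the arcs leaving the input and entering the output are fully trainable. Every other weight may be trained, pruned, or frozen at any value. For any differentiable convex loss, the architecture affects which matrices are locally optimal only through one integer, which is a minimum cut when all frozen weights are zero. The proof uses augmenting paths in a residual form of the all-pair matrix of the network. The length of these paths also determines the flatness of saddle points. Once the input and output arcs may be pruned, the property becomes architecture dependent, and it is NP-hard to decide from the pruning mask whether a spurious local minimum can occur.

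## 1 Introduction

Deep neural networks (DNNs) are trained by local search on non-convex losses, and the success of this procedure is only partly understood. The standard test case is the linear network $x\mapsto W_L\cdots W_1x$. Its squared loss has no *spurious* local minimum, meaning a local minimum that is not global [1, 2]. The proofs of this fact use the chain of dense matrices. Networks in common use, however, have skip connections, fixed pooling and concatenation maps, and pruned weights. This raises the question of which architectures are free of spurious local minima. To our knowledge, it was open even for general DAGs with a dense matrix on every arc.

Hwang [3] represents a DNN as a DAG with functions on its arcs, called a DAG-DNN. The functions between all pairs of nodes are collected in one matrix. This matrix is a product of lower-triangular lifting steps, and it is invertible even when the network is not. That work applies the representation to structural pruning. We apply it to the loss landscape. Eliminating the routes that the current weights already use turns the all-pair matrix into a *residual matrix*. Like the residual graph of a flow, this matrix can point backwards along used routes. Its paths identify small weight changes that reroute the signal and increase the rank.

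We obtain three results.

1. If the input and output arcs are dense, then for every differentiable convex loss the locally optimal matrices are exactly those of a rank-constrained problem (Theorem 5). For the squared loss there are no spurious local minima or valleys, whatever the interior wiring (Corollaries 6 and 7).
2. The flatness of a saddle point is governed by the length of a shortest augmenting path (Theorem 8). Its order can exceed the width even with three weight layers.
3. If the end layers may also be pruned, then recognizing the architectures that admit spurious local minima is NP-hard (Theorem 12). Unless P = NP, no efficiently checkable criterion covers all pruning masks.

Section 2 reviews earlier work. Section 3 develops the residual matrix, and Section 4 applies it to networks with dense ends. Section 5 treats pruned ends, and Section 6 concludes.

**Notation:** $A[Q,P]$ is the submatrix with rows $Q$ and columns $P$, and a colon selects all indices. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $A^\dagger$ is the pseudo-inverse. The standard basis vectors are $\mathbf e_i$. The set of $d_{\rm out}\times d_{\rm in}$ matrices of rank at most $k$ is $\mathcal R_k$. Local minima need not be strict.

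## 2 Related works

### 2.1 Landscapes of linear networks

Baldi and Hornik [1] treated one hidden layer, and Kawaguchi [2] treated chains of any depth; see also [4]. Laurent and von Brecht [5] allowed any differentiable convex loss for chains without a bottleneck. We borrow their device of perturbing a local minimum without changing the function it computes.

The closest result to ours is due to Zhang [6], who showed that a chain has no spurious local minima if the two-layer network with the same bottleneck has none. That paper also treats sums of parallel chains. The comparison with rank-constrained optimization is developed in [7, 8]. Hardt and Ma [9] analyzed residual chains near the identity, and Achour et al. [10] classified the critical points of chains up to second order.

We use the two-layer case of a theorem of Venturi, Bandeira and Bruna [11]: *for all dimensions and all $X,Y$, every path component of every sublevel set of $(U,V)\mapsto\|UVX-Y\|^2$ contains a global minimizer.* A component without a global minimizer is called a spurious valley.

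### 2.2 Pruned networks and matrix completion

Lin, Sun and Zhang [12] excluded spurious valleys for special pruned linear networks. Their deep cases have either a scalar output or an over-parameterized sparse first layer followed by dense layers. They also showed that sparsity can create spurious minima. Le, Riccietti and Gribonval [13] studied two-factor products with fixed supports. They exhibited spurious minima and proved that fitting a given target is NP-hard. Our hardness result concerns a different question, whose input is the architecture alone.

Augmenting paths originate in network flows [14]. Rank-increasing local changes are also used in maximum-rank matrix completion [15, 16]. Lemma 4 is a version of that idea which records the exact form of the resulting perturbation.

## 3 Representation of linear DAG-DNNs using all-pair matrices

### 3.1 Networks with dense ends

**Definition 1.** A *linear DAG-DNN* has an input node of dimension $d_{\rm in}$, an output node of dimension $d_{\rm out}$, and hidden nodes of arbitrary dimensions. Each arc carries a matrix, and each non-input node adds the vectors that arrive at it. The coordinates of nodes are *units*, and the entries of the matrices are *weights*.

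The network has *dense ends* if all weights on arcs leaving the input or entering the output are trainable. Each remaining weight is either trainable or frozen at an arbitrary real value. Trainable weights vary independently.

Pruning freezes a weight at zero. Identity skip connections, average pooling and concatenation are frozen arcs. We assume that no arc joins the input directly to the output. A dense arc of this kind would make the input-output matrix a free parameter, leaving nothing to prove.

Order the hidden units by level, that is, by the length of the longest path reaching their node. Let $\omega$ be the vector of trainable weights between hidden units. Let $E=E(\omega)$ be the strictly lower-triangular matrix whose entry $E[q,p]$ is the weight from unit $p$ to unit $q$. Write $E=E_1+\dots+E_L$, where $E_n$ retains the rows at level $n$. The factorization of [3] gives the all-pair matrix

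$$C=(I+E_L)\cdots(I+E_1)=(I-E)^{-1}. \tag{1}$$

The second equality holds because $E_nE_{n'}=0$ for $n\le n'$, so that the inverse of the product is $(I-E_1)\cdots(I-E_L)=I-E$. The entry $C[q,p]$ is the sum, over all paths from $p$ to $q$, of the product of the weights on the path.

Let $P$ be the set of hidden units fed by the input, and $Q$ the set of those feeding the output. These sets may overlap. With $\theta=(U,\omega,V)$, the network computes

$$W(\theta)=U\,M(\omega)\,V,\qquad M(\omega)=C[Q,P], \tag{2}$$

where $U$ and $V$ are unconstrained. We study $\mathcal L(\theta)=\ell(W(\theta))$ for a differentiable loss $\ell$. The *capacity* of the network is

$$\kappa=\max_\omega\operatorname{rank}M(\omega).$$

**Lemma 2.** (i) The range of $W(\theta)$ is $\mathcal R_\kappa$.

(ii) If all frozen weights are zero, then $\kappa$ is the least number of hidden units that meet every path of trainable weights from $P$ to $Q$.

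*Proof.* Part (i) follows from (2). For (ii), let $T$ be a smallest such set. Splitting each path at its first unit in $T$ factors $M$ through $\mathbb R^T$, so $\kappa\le|T|$. By Menger's theorem, there are $|T|$ unit-disjoint paths from $P$ to $Q$. Setting their weights to one and all others to zero produces an identity submatrix of $M$ of order $|T|$. ∎

### 3.2 The residual matrix

Fix $\omega$ and let $k=\operatorname{rank}M(\omega)$. Choose $P_0\subseteq P$ and $Q_0\subseteq Q$ of size $k$ such that $A=C[Q_0,P_0]$ is invertible. Put $P_1=P\setminus P_0$ and $Q_1=Q\setminus Q_0$. Empty blocks are omitted throughout.

For weights $\omega+\delta$ with $\delta$ small, $A$ remains invertible. Evaluating $C$ and $A$ at these weights, define

$$R(\delta)=C-C[:,P_0]\,A^{-1}\,C[Q_0,:],\qquad S(\delta)=R(\delta)[Q_1,P_1].$$

We call $R=R(0)$ the *residual matrix*. Block elimination gives

$$M(\omega+\delta)=
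\underbrace{\begin{bmatrix}A&0\\ C[Q_1,P_0]&I\end{bmatrix}}_{\Lambda(\delta)}
\begin{bmatrix}I&0\\0&S(\delta)\end{bmatrix}
\underbrace{\begin{bmatrix}I&A^{-1}C[Q_0,P_1]\\0&I\end{bmatrix}}_{\Gamma(\delta)}. \tag{3}$$

Hence $\operatorname{rank}M(\omega+\delta)=k+\operatorname{rank}S(\delta)$, and $S(0)=0$.

Dense ends can absorb the invertible outer factors. Write $U\Lambda(\delta)=[U_0\ \ U_1]$, and let $V_0,V_1$ be the corresponding row blocks of $\Gamma(\delta)V$. Then $(U_0,U_1,\delta,V_0,V_1)$ is a smooth system of coordinates, valid for all $U,V$ and all small $\delta$. In these coordinates,

$$W=U_0V_0+U_1S(\delta)V_1. \tag{4}$$

It remains to determine which values $S$ can take. A trainable hidden weight $e$ leads from a unit $e^-$ to a unit $e^+$.

**Definition 3.** An *augmenting path* of length $m\ge1$ is a sequence $e_1,\dots,e_m$ of trainable hidden weights, with repetitions allowed, such that

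$$R[e_1^-,P_1]\ne0,\qquad R[e_{j+1}^-,e_j^+]\neq0\quad(1\le j<m),\qquad R[Q_1,e_m^+]\ne0 .$$

**Lemma 4** (Augmentation). An augmenting path exists if and only if $k<\kappa$. Suppose that $e_1,\dots,e_m$ is a shortest one. Then $S(\delta)=O(\|\delta\|^m)$. Moreover, the $e_j$ are distinct, and for small $\delta$ supported on them,

$$S(\delta)=\varphi(\delta)\,\xi\zeta^\top,\qquad \varphi(\delta)=\delta_{e_1}\cdots\delta_{e_m}\,\psi(\delta), \tag{5}$$

where $\xi,\zeta$ are fixed non-zero vectors and $\psi$ is analytic with $\psi(0)\ne0$.

*Proof.* Let $\Delta=E(\omega+\delta)-E(\omega)$. By (1) and the block inversion formula, $R(\delta)$ is the upper-left block of

$$\begin{bmatrix}I-E(\omega)-\Delta& I[:,P_0]\\ I[Q_0,:]&0\end{bmatrix}^{-1}.$$

Expanding this inverse in $\Delta$ gives, for small $\delta$, the absolutely convergent series

$$R(\delta)=R+R\Delta R+R\Delta R\Delta R+\cdots .$$

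Take rows $Q_1$ and columns $P_1$. The first term vanishes, and we obtain

$$S(\delta)=\sum_{(f_1,\dots,f_s)}\delta_{f_1}\cdots\delta_{f_s}\Big(\prod_{j<s}R[f_{j+1}^-,f_j^+]\Big)\,R[Q_1,f_s^+]\,R[f_1^-,P_1], \tag{6}$$

where the sum runs over all augmenting paths.

If there are none, then $S$ vanishes near zero. The minors of $M$ of order $k+1$ then vanish on an open set. They are polynomials by (1), so they vanish identically and $k=\kappa$.

Otherwise, (6) starts in degree $m$, so $S(\delta)=O(\|\delta\|^m)$. A shortest path has no repetitions and no shortcuts:

$$R[e_j^-,P_1]=0\ \ (j>1),\qquad R[Q_1,e_j^+]=0\ \ (j<m),\qquad R[e_j^-,e_i^+]=0\ \ (j>i+1).$$

Consider any augmenting path that uses only $e_1,\dots,e_m$. It must start at $e_1$, end at $e_m$, and increase the index by at most one in each step. It therefore contains every $e_j$, and the only such path of length $m$ is $(e_1,\dots,e_m)$. This proves (5) with

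$$\xi=R[Q_1,e_m^+],\qquad \zeta^\top=R[e_1^-,P_1],\qquad \psi(0)=\prod_{j<m}R[e_{j+1}^-,e_j^+].$$

In particular, $S$ takes non-zero values, so $k<\kappa$. ∎

**Remark 1.** Take $P=\{1,2\}$ and $Q=\{3,4\}$, with trainable weights $1\to3$, $2\to3$ and $1\to4$. Suppose that the first equals one and the others equal zero. No change to a single weight increases the rank. However, $R[1,3]=-1$, so $(2\to3,\ 1\to4)$ is an augmenting path. It traverses the used connection $1\to3$ backwards. In general, a shortest augmenting path can be found by computing $R$ and running a breadth-first search.

## 4 Loss landscapes of DAG-DNNs with dense ends

### 4.1 Local minima and valleys

The following theorem applies to every interior architecture.

**Theorem 5** (Universality). Consider a linear DAG-DNN with dense ends and capacity $\kappa$, and let $\ell$ be differentiable.

(i) If $\theta$ is a local minimum of $\mathcal L$, then either $\nabla\ell(W(\theta))=0$, or $W(\theta)$ has rank $\kappa$ and is a local minimum of $\ell$ on $\mathcal R_\kappa$.

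(ii) If $\ell$ is also convex, then $\theta$ is a local minimum of $\mathcal L$ if and only if $W(\theta)$ is a local minimum of $\ell$ on $\mathcal R_\kappa$.

*Proof.* (i) Put $W=W(\theta)$ and $G=\nabla\ell(W)$. Use the coordinates (4), and fix an open product neighborhood on which $\theta$ is a minimizer.

*Case 1: $k<\kappa$.* Fix any $U_1',V_1'$ in this neighborhood, and keep $U_0,V_0$ unchanged. Choose $\delta$ as in (5). The network then computes

$$W+\varphi(\delta)\,ab^\top,\qquad a=U_1'\xi,\quad b=V_1'^\top\zeta .$$

In every neighborhood of $\delta=0$, the function $\varphi$ takes all values in some open interval around zero. Thus $\tau\mapsto\ell(W+\tau ab^\top)$ has a local minimum at zero, and $a^\top Gb=0$. Since $\xi$ and $\zeta$ are non-zero, $a$ and $b$ range independently over non-empty open sets. Hence $G=0$.

*Case 2: $k=\kappa$.* Now $S$ vanishes identically, and $(U_0,V_0)$ is a local minimum of $\ell(U_0V_0)$.

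Suppose that $U_0z=0$ for some $z\ne0$. For small $v$, replacing $V_0$ by $V_0+zv^\top$ leaves $W$ unchanged and so gives another local minimum. Stationarity with respect to $U_0$ gives $G(V_0+zv^\top)^\top=0$. Subtracting the equation for $v=0$ yields $Gvz^\top=0$ for all small $v$, so $G=0$. The transposed argument applies if $V_0$ has rank below $\kappa$.

Otherwise, both factors and their product have rank $\kappa$. For $W'\in\mathcal R_\kappa$ near $W$, set

$$U_0'=W'V_0^\dagger,\qquad V_0'=(U_0')^\dagger W'.$$

These matrices tend to $U_0,V_0$ as $W'\to W$. The $\kappa$ columns of $U_0'$ are independent and lie in the range of $W'$, so they span it. Therefore $U_0'V_0'=W'$, and $\ell(W')\ge\ell(W)$.

(ii) A stationary point of a convex function is a global minimum, so one direction follows from (i). The other follows from the continuity of $W(\theta)$ and Lemma 2(i). ∎

**Corollary 6.** In a linear DAG-DNN with dense ends, every local minimum is global in each of the following cases:

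(i) $\ell(W)=\|WX-Y\|^2$, with arbitrary $X$ and $Y$;

(ii) $\ell$ is differentiable and convex, and $\kappa\ge\min(d_{\rm in},d_{\rm out})$.

*Proof.* In case (ii), $\mathcal R_\kappa$ is the whole space.

In case (i), Theorem 5 leaves only a local minimum $W$ of $\ell$ on $\mathcal R_\kappa$ that has rank $\kappa$. We follow the classical argument of [1], without assumptions on the data. Write $W=ZB$ with $Z^\top Z=I_\kappa$, and put $H=YX^\dagger XY^\top$.

For any $Z'$ with $\kappa$ orthonormal columns, the convex function $B'\mapsto\ell(Z'B')$ is minimized exactly when $B'X=Z'^\top YX^\dagger X$. Its minimum value is $\|Y\|^2-\operatorname{tr}(Z'^\top HZ')$. By local minimality, $B$ is optimal for $Z$. Hence $B'=B+(Z'-Z)^\top YX^\dagger$ is optimal for $Z'$, and it tends to $B$ as $Z'\to Z$.

It follows that $Z$ locally maximizes $\operatorname{tr}(Z^\top HZ)$ among matrices with orthonormal columns. Stationarity makes the range of $Z$ invariant under $H$. If an eigenvector orthogonal to this range had a larger eigenvalue than one inside it, a small rotation between the two would increase the trace. The trace is therefore the sum of the $\kappa$ largest eigenvalues of $H$, which is its global maximum. Every element of $\mathcal R_\kappa$ has the form $Z'B'$, so $W$ is globally optimal. ∎

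**Corollary 7.** In a linear DAG-DNN with dense ends, every $\theta$ can be joined to a point with $\operatorname{rank}M=\kappa$ by a continuous path on which $W$ is constant. The squared loss has no spurious valleys.

*Proof.* Suppose that $k<\kappa$. In (4), first move $U_1$ to zero while $\delta=0$. Then move $\delta$ to a small value with $\varphi(\delta)\ne0$, holding the other coordinates fixed. Neither step changes $W$, and the rank of $M$ increases by one. Repeat until the rank is $\kappa$.

Now hold the hidden weights fixed. In the coordinates (4), we have $W=U_0V_0$ with unconstrained factors of inner dimension $\kappa$. The theorem of [11] stated in Section 2.1 gives a path within the same sublevel set to a minimizer over $\mathcal R_\kappa$. This point is a global minimizer by Lemma 2(i). ∎

**Remark 2.** Independence of the trainable weights is necessary. If two hidden weights of a scalar chain share a value $\tau$, the loss $(u\tau^2v-1)^2$ has a spurious local minimum at $(u,\tau,v)=(1,0,-1)$.

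### 4.2 Flatness of saddle points

Call $\theta$ a *plateau* if $k=\operatorname{rank}M(\omega)<\kappa$, the matrix $W(\theta)$ minimizes $\ell$ on $\mathcal R_k$, and $G=\nabla\ell(W(\theta))\ne0$. At such a point, training the end layers alone cannot reduce the loss. The decrease available within distance $\varepsilon$ is

$$D(\varepsilon)=\mathcal L(\theta)-\min_{\|\theta'-\theta\|\le\varepsilon}\mathcal L(\theta').$$

**Theorem 8.** Let $\ell$ be twice continuously differentiable. Let $\theta$ be a plateau whose shortest augmenting path has length $m$. There are $c_1,c_2>0$ such that, for all small $\varepsilon>0$,

$$c_1\varepsilon^{\max(m,2)+2}\le D(\varepsilon)\le c_2\varepsilon^m .$$

If also $m\ge2$ and $U$, $V$, $W$ all have rank $k$, then $D(\varepsilon)=\Theta(\varepsilon^{m+2})$.

*Proof.* Near $\theta$, distances in the coordinates (4) are comparable to the original distances. By (4) and Lemma 4, $W(\theta')$ lies within $O(\varepsilon^m)$ of $\mathcal R_k$. The upper bound follows because $\ell$ is locally Lipschitz and $W$ minimizes it on $\mathcal R_k$.

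For the lower bound, choose unit vectors $u,v$ with $g=u^\top Gv>0$. The four numbers

$$(U_1\xi\pm\varepsilon u)^\top G\,(V_1^\top\zeta\pm\varepsilon v)$$

have a signed sum equal to $4g\varepsilon^2$. Thus a change of $O(\varepsilon)$ in $U_1,V_1$ gives vectors $a=U_1'\xi$ and $b=V_1'^\top\zeta$ with $|a^\top Gb|\ge g\varepsilon^2$. By (5), some $\delta=O(\varepsilon)$ gives $\varphi$ the magnitude $c\varepsilon^{\max(m,2)}$ and the sign opposite to that of $a^\top Gb$. Taylor's theorem yields

$$\ell(W+\varphi ab^\top)\le\ell(W)-g\varepsilon^2|\varphi|+O(\varphi^2).$$

Taking the constant $c>0$ small proves the lower bound.

For the last claim, let $\pi(\cdot)$ be the product of the $k+1$ largest singular values. This is the operator norm of the $(k+1)$-st exterior power, so it is submultiplicative. At $\theta'$ we have $\pi(U')=O(\varepsilon)$ and $\pi(V')=O(\varepsilon)$, while (3) gives $\pi(M')=O(\varepsilon^m)$. Hence $\pi(W')=O(\varepsilon^{m+2})$. The first $k$ singular values of $W'$ stay bounded away from zero, so $W'$ lies within $O(\varepsilon^{m+2})$ of $\mathcal R_k$. The first paragraph now gives the matching upper bound. ∎

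**Example 9.** Let the input, two hidden layers and the output all have dimension $w\ge2$. Prune the middle matrix $M$ to its diagonal and subdiagonal. Let $N$ be the matrix with ones on the subdiagonal and zeros elsewhere, and take

$$X=I,\qquad Y=2N+\mathbf e_1\mathbf e_w^\top,\qquad (U,M,V)=(2NN^\top,\ N,\ N^\top N).$$

Then $W=2N$ is the best approximation of $Y$ of rank $w-1$, so this point is a plateau. By (3), $S(\delta)$ is the product of the $w$ diagonal perturbations times a non-vanishing factor. Hence $m=w$ and $D(\varepsilon)=\Theta(\varepsilon^{w+2})$. The point is a local minimum of order $w+1$ in the sense of [17], although the loss is a polynomial of degree six.

**Remark 3.** In Example 9, start gradient flow within distance $\varepsilon$ of $\theta$, at a loss no greater than $\mathcal L(\theta)$. If it first reaches distance $2\varepsilon$ at time $t$, then $\varepsilon^2\le t\int_0^t\|\dot\theta\|^2\le tD(2\varepsilon)$. Escape therefore takes time $\Omega(\varepsilon^{-w})$. Interior pruning creates no spurious minima, but it can slow training severely.

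## 5 Network pruning at the input and output

We now allow pruning everywhere. A *pruned network* is a DAG of scalar units with an independent trainable weight on each arc. Its inputs are the sources, and its outputs are the sinks. The entry $W[o,i]$ is the sum of the weight products over all paths from input $i$ to output $o$.

The next example shows that Corollary 6 needs both ends to be dense.

**Example 10.** Let $W=UV$, with $U\in\mathbb R^{3\times2}$ and $V\in\mathbb R^{2\times4}$, and prune only $V[2,1]$ and $V[2,2]$. Take $X=I$ and $Y=[\mathbf e_1\ \ 2\mathbf e_2\ \ 2\mathbf e_1\ \ \mathbf e_3]$. The point

$$U=[\mathbf e_1\ \ \mathbf e_3],\qquad V=\begin{bmatrix}1&0&2&0\\0&0&0&1\end{bmatrix}$$

has loss $4$. At a nearby point, let $u\approx\mathbf e_1$ be the normalized first column of $U$, and let $n\approx\mathbf e_2$ be the unit normal to the range of $U$. The first two columns of $W$ are multiples of $u$, and the last two are orthogonal to $n$. Therefore

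$$\mathcal L\ge(1-u_1^2)+4(1-u_2^2)+4n_1^2=4-3u_2^2+u_3^2+4n_1^2.$$

Since $u\perp n$, the Cauchy–Schwarz inequality gives $u_2^2n_2^2\le(u_1^2/4+n_3^2)(4n_1^2+u_3^2)$. Thus $3u_2^2\le4n_1^2+u_3^2$ nearby, and the point is a local minimum. It is spurious, because $U=[\mathbf e_2\ \ \mathbf e_1]$ allows $W=[0\ \ 2\mathbf e_2\ \ 2\mathbf e_1\ \ 0]$, which has loss $2$. Transposition gives an example in which only the last layer is pruned.

We next show that such masks are hard to recognize. A polynomial is *multi-affine* if it has degree at most one in each variable.

**Lemma 11.** (i) A non-constant multi-affine polynomial is an open map to $\mathbb R$.

(ii) Suppose that a pruned network has a single output, reachable from every input. If $\ell$ is differentiable, then $\nabla\ell(W)=0$ at every local minimum.

*Proof.* (i) Expand the polynomial at any point, and choose a non-constant monomial of least degree. Set the increments of all other variables to zero. Only that monomial and the constant term remain, and the monomial takes all sufficiently small values of either sign.

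(ii) Let $C$ be the all-pair matrix of all units, and let $o$ be the output. With $G=\nabla\ell(W)$, define

$$h_q=C[o,q],\qquad g_p=\sum_{i\text{ input}}C[p,i]\,G_i.$$

Stationarity says that $h_qg_p=0$ for every arc $p\to q$. Call $q$ *dead* if $h_q=0$. The vector $h$ is the unique solution of $h^\top(I-E)=\mathbf e_o^\top$. Changing weights that enter dead units therefore changes neither $h$ nor $W$. Small changes of this kind give further local minima with the same $G$.

Fix an input $i$ and a path from $i$ to $o$. Let $p\to q$ be its first arc for which $q$ is not dead. Such an arc exists because $h_o=1$. Then $g_p=0$ for all small changes of the preceding weights on the path, so $g_p$ vanishes identically as a polynomial in these weights. The coefficient of their product is $G_i$, including when $p=i$ and the product is empty. Hence $G_i=0$. ∎

**Theorem 12** (Hardness of recognition). From a 3-CNF formula $\Phi$, one can construct in polynomial time a pruning mask for a linear chain with 14 weight layers. The pruned network represents every $d_{\rm out}\times d_{\rm in}$ matrix, and the following hold.

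(i) If $\Phi$ is satisfiable, then the squared loss has a spurious local minimum for $X=I$ and some $Y$.

(ii) If $\Phi$ is unsatisfiable, then no differentiable convex loss has a spurious local minimum.

Consequently, it is NP-hard to decide whether a mask admits data for which the squared loss has a spurious local minimum.

*Proof.* **Step 1: The formula.** We may assume that each clause contains distinct variables. Following Tovey [18], replace a variable having $s$ occurrences by $\max(s,3)$ copies, and use a different copy for each occurrence. Force the copies to agree by a cycle of clauses $x_j\vee\neg x_{j+1}$. Reverse the sign of every copy that now occurs negated twice.

The resulting formula is equisatisfiable with $\Phi$. Any two clauses share at most one variable. Each variable occurs negated exactly once and unnegated at least once. Take two copies $\Phi_1,\Phi_2$ of this formula on disjoint variables.

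**Step 2: The network.** Create inputs $i_0,i_1$, a hidden unit $b$ and an output $o_0$. Add an arc $b\to o_0$ of weight $\alpha$ and an arc $i_1\to b$ of weight $\beta$. We refer to arcs by their weights.

For each clause $c$ of $\Phi_1$ and $\Phi_2$, add a path from $i_0$ to $b$ through new units. It alternates between *link* arcs and *literal* arcs, beginning and ending with a link. It has one literal arc for each literal of $c$, with the unnegated literals first. Write $p_{x,c}$ for the arc of an unnegated occurrence of $x$ in $c$, and $q_x$ for the arc of the unique occurrence of $\neg x$. Then add the following:

- for each $p_{x,c}$, a new input $i_{x,c}$ and an arc $s_{x,c}$ from it to the tail of $p_{x,c}$;
- for each $p_{x,c}$, a *bridge* $t_{x,c}$ from the head of $p_{x,c}$ to the tail of $q_x$;
- for each $x$, a new output $o_x$ and an arc $r_x$ from the head of $q_x$ to $o_x$.

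Call the pairs $(o_0,i_0)$, $(o_0,i_1)$ and $(o_x,i_{x,c})$ *marked*. Join every unmarked input-output pair by a direct arc.

Bridges lead from unnegated parts of clause paths to negated parts, and no arc leads back. The graph is therefore acyclic, and a path uses at most one bridge. Every path has at most $6+1+6+1=14$ arcs.

A path from $i_{x,c}$ to $o_x$ must cross from $c$ to the clause containing $\neg x$. These two clauses share only $x$, so the path is unique. The marked entries of $W$ are thus

$$F_0=\alpha(\Sigma_1+\Sigma_2),\qquad F_1=\alpha\beta,\qquad F_{x,c}=s_{x,c}\,p_{x,c}\,t_{x,c}\,q_x\,r_x. \tag{7}$$

Here $\Sigma_\nu$ is the path sum from $i_0$ to $b$ within copy $\nu$. It depends only on the weights $\theta_\nu$ of that copy.

To represent a given matrix, start with all weights equal to one. Adjust $\beta$ and the $s_{x,c}$ to obtain $F_1$ and the $F_{x,c}$. Scale the first links of all clause paths by a common factor to obtain $F_0$. Finally, use the direct arcs to obtain the unmarked entries.

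**Step 3: The satisfiable case.** Fix a satisfying assignment of both copies. Set $\alpha$ and the weights of all true literals to zero, and set every other weight to one. Call this point $\theta$. At a nearby point, put

$$\rho^2=F_1^2+\sum_{x,c}F_{x,c}^2.$$

At $\theta$, the products $F_1$ and $F_{x,c}$ each have exactly one zero factor. Every zero weight occurs in at least one of these products. Hence, in a neighborhood of $\theta$, each of these weights has absolute value at most $2\rho$.

Every path from $i_0$ to $b$ contains a true literal. For a clause path, this holds because the clause is satisfied. A path using a bridge $t_{x,c}$ contains both $p_{x,c}$ and $q_x$, one of which is true. By (7), there is a constant $K>0$ such that $|F_0|\le K\rho^2$ near $\theta$.

Let $Y$ agree with $W(\theta)$, except that $Y[o_0,i_0]=\eta=1/(2K)$. With $X=I$, the loss near $\theta$ satisfies

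$$\mathcal L\ge(F_0-\eta)^2+\rho^2\ge\eta^2-2\eta K\rho^2+\rho^2=\eta^2=\mathcal L(\theta).$$

The global minimum is zero by Step 2, so $\theta$ is a spurious local minimum.

**Step 4: The unsatisfiable case.** We first prove the following claim, for arbitrary weights.

*Claim. Given a neighborhood of $\theta_\nu$, every sufficiently small change in $\Sigma_\nu$ can be realized within that neighborhood without changing any $F_{x,c}$.*

Declare $x$ true when $q_x\ne0$. This assignment falsifies some clause $c$ of $\Phi_\nu$. Vary only the links and the unnegated literal weights of $c$. Links occur in no $F_{x,c}$, and $q_x=0$ for each unnegated variable $x$ of $c$. Thus all the entries $F_{x,c}$ remain fixed.

The sum $\Sigma_\nu$ is multi-affine in the varied weights. Only the clause path of $c$ contains all of them, since a path leaving $c$ by a bridge cannot return. The coefficient of their product is therefore $\prod_{\neg x\in c}q_x$, which is non-zero because $c$ is falsified. Lemma 11(i) proves the claim.

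Now let $\theta$ be a local minimum for a differentiable convex loss, and put $G=\nabla\ell(W(\theta))$. Stationarity in the direct arcs shows that $G$ vanishes on the unmarked pairs. These arcs also let us hold all unmarked entries fixed during any small change of the other weights. We do so from now on.

Fix a variable $x$ of $\Phi_1$. Make any sufficiently small change to $q_x$, $r_x$ and the weights $s_{x,c},p_{x,c},t_{x,c}$. By the claim, a small change in $\theta_2$ cancels the resulting change in $\Sigma_1$. Then the only entries of $W$ that change are the $F_{x,c}$ for this $x$.

These weights are therefore locally optimal for the loss viewed as a function of those entries alone. By (7), the entries are computed by a pruned network with the single output $o_x$. Lemma 11(ii) gives $G[o_x,i_{x,c}]=0$ for every $c$. The same argument applies to the variables of $\Phi_2$.

Finally, the claim allows $\sigma=\Sigma_1+\Sigma_2$ to vary freely near its current value, with all $F_{x,c}$ fixed. Hence $(\alpha,\beta,\sigma)$ is a local minimum of the loss as a function of $(F_0,F_1)=(\alpha\sigma,\alpha\beta)$. This is again a single-output network, so the last two entries of $G$ vanish by Lemma 11(ii). Thus $G=0$, and $\theta$ is a global minimum by convexity.

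**Step 5: Removal of jumps.** Place the inputs at level $0$, each hidden unit at its own level, and the outputs at level $14$. Replace every arc that skips levels by a chain of trainable arcs through new units. The result is a pruned chain with 14 weight layers.

The map that takes each inserted chain to the product of its weights is continuous and onto. It is also open, by Lemma 11(i). A point of the new network is therefore a local minimum, or a global minimum, exactly when its image is. All the conclusions above carry over. ∎

**Remark 4.** The networks in both cases of Theorem 12 represent every matrix. The difficulty lies in the parameterization and cannot be detected from the set of functions computed.

## 6 Conclusions

The absence of spurious local minima for the squared loss is universal among linear DAG-DNNs with dense ends. It survives arbitrary skip connections, pruning and freezing in the interior. The residual all-pair matrix accounts for this: whenever the interior rank is below capacity, an augmenting path supplies a further rank-one direction. The length of that path measures how flat the corresponding saddle point is.

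Pruning two weights at either end can destroy the property, and recognizing the masks that destroy it is NP-hard. For linear networks, these results give a reason to keep the first and last layers dense. They do not show that gradient descent from a random initialization avoids the flat saddle points of Section 4.2, and we leave that question open.

## References

[1] P. Baldi and K. Hornik, "Neural networks and principal component analysis: Learning from examples without local minima," *Neural Networks*, vol. 2, 1989.

[2] K. Kawaguchi, "Deep learning without poor local minima," *Advances in Neural Information Processing Systems*, 2016.

[3] W.-L. Hwang, "Representation and decomposition of functions in DAG-DNNs and structural network pruning," arXiv:2306.09707, 2023.

[4] H. Lu and K. Kawaguchi, "Depth creates no bad local minima," arXiv:1702.08580, 2017.

[5] T. Laurent and J. von Brecht, "Deep linear networks with arbitrary loss: All local minima are global," *International Conference on Machine Learning*, 2018.

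[6] L. Zhang, "Depth creates no more spurious local minima," arXiv:1901.09827, 2019.

[7] M. Nouiehed and M. Razaviyayn, "Learning deep models: Critical points and local openness," arXiv:1803.02968, 2018.

[8] M. Trager, K. Kohn, and J. Bruna, "Pure and spurious critical points: A geometric study of linear networks," *International Conference on Learning Representations*, 2020.

[9] M. Hardt and T. Ma, "Identity matters in deep learning," *International Conference on Learning Representations*, 2017.

[10] E. M. Achour, F. Malgouyres, and S. Gerchinovitz, "The loss landscape of deep linear neural networks: A second-order analysis," *Journal of Machine Learning Research*, vol. 25, 2024.

[11] L. Venturi, A. S. Bandeira, and J. Bruna, "Spurious valleys in one-hidden-layer neural network optimization landscapes," *Journal of Machine Learning Research*, vol. 20, 2019.

[12] D. Lin, R. Sun, and Z. Zhang, "On the landscape of one-hidden-layer sparse networks and beyond," arXiv:2009.07439, 2020.

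[13] Q.-T. Le, E. Riccietti, and R. Gribonval, "Spurious valleys, NP-hardness, and tractability of sparse matrix factorization with fixed support," *SIAM Journal on Matrix Analysis and Applications*, vol. 44, 2023.

[14] L. R. Ford and D. R. Fulkerson, *Flows in Networks*. Princeton University Press, 1962.

[15] J. F. Geelen, "Maximum rank matrix completion," *Linear Algebra and its Applications*, vol. 288, 1999.

[16] G. Ivanyos, M. Karpinski, and N. Saxena, "Deterministic polynomial time algorithms for matrix completion problems," *SIAM Journal on Computing*, vol. 39, 2010.

[17] A. Anandkumar and R. Ge, "Efficient approaches for escaping higher order saddle points in non-convex optimization," *Conference on Learning Theory*, 2016.

[18] C. A. Tovey, "A simplified NP-complete satisfiability problem," *Discrete Applied Mathematics*, vol. 8, 1984.
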